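# Dimensioning an overloaded queue when customers learn the quality from the crowd

Claude

*Autonomous unpublished manuscript*

**Abstract**

A long queue attracts customers as a sign of quality and deters them as a sign of delay. Admission control models summarize both effects in a given state-dependent arrival rate. With rational customers this rate cannot be given, because what the queue says about quality depends on how others join it and on its capacity. We study the stationary Bayesian equilibria of a Markovian multi-server queue in which the quality is unknown, each customer holds a private signal, and potential demand exceeds the service rate.

We prove that the queue aggregates the signals. Suppose that the capacity is unlimited, the signals are informative, and the sizes of the customer classes are generic. In every equilibrium, the mean square difference between the quality and the waiting cost of the marginal class is $O(\varepsilon)$ on the event that the system is not empty, where $\varepsilon$ is the cost of one more place in line. This order cannot be improved. For one class, a continuous prior and signals with a monotone likelihood ratio, we then let $\varepsilon\to0$ in a system of growing capacity and find a critical capacity. Below it, the system is either empty or full. Above it, all equilibria have the same explicit limit, in which low qualities stay empty, intermediate ones are revealed, and high ones fill the system. We deduce the asymptotically optimal waiting room of a many-server system when the signals are unbounded or the quality is nonnegative.

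**Keywords:** Queueing; admission control; herding; information aggregation; state-dependent arrivals.

## 1 Introduction

Someone who passes an unfamiliar restaurant learns two things from the line at its door. The line announces a wait, and it shows that other people thought the meal worth waiting for. Legros (2021) calls these effects *wait-aversion* and *crowd-attraction*. He represents them by an arrival rate that depends on the number of customers present, and asks at which capacity the manager should start rejecting. The rate is derived from a perceived benefit of service, which increases with the crowd and is specified in advance.

For rational customers, the perceived benefit is a conditional expectation. It depends on the behavior of other customers, and it changes when the manager changes the capacity. Two questions therefore arise. How much does a queue reveal about quality? And what does a capacity limit do, once its effect on inference is counted? The theory of herding suggests a pessimistic answer to the first question, since people who observe others may stop using their own information. A queue is also a poor record: it does not show those who balked, and it forgets those who were served.

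First, we show that an overloaded queue nevertheless reveals the quality whenever it is not empty. Theorem 1 applies to a Markovian multi-server queue without a capacity limit, with any bounded prior and finitely many classes of generic sizes. The signals may be arbitrarily weak, subject to an informativeness condition. In every stationary equilibrium, the waiting cost of the marginal class estimates the quality with a mean square error $O(\varepsilon)$, where $\varepsilon$ is the cost of one more place in line. The order is sharp. For a single class, a similar bound holds with competing facilities and slowly changing qualities.

Next, we determine the effect of the capacity as $\varepsilon\to0$, for one class, a continuous prior, and signals with a monotone likelihood ratio. Theorem 2 identifies a critical capacity. Below it, the queue only distinguishes between empty and full. Above it, the quality is revealed on an explicit interval, which is the same for all equilibria. Bounded signals have two further consequences. If the quality can be negative, an interval of *good* services stays empty. Moreover, a binding capacity limit above the critical level *lengthens* the queue of an interval of services.

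Finally, we return to the cost criterion of Legros (2021). For a many-server system with unbounded signals or nonnegative quality, Theorem 3 reduces the choice of the waiting room to an explicit one-dimensional minimization. When the signals are bounded and the quality can be negative, we obtain the cost only above the critical capacity. In that case we also prove that no admission rule based on the queue length approaches the full-information welfare.

**Structure of the paper.** Section 2 discusses related work and Section 3 sets up the model. Section 4 bounds the error with which the queue reveals the quality. Section 5 derives the limit of the equilibria and the choice of capacity. Section 6 concludes. All proofs are in the appendix.

## 2 Literature review

Our question connects admission control, herding in queues, and information aggregation. We review these in turn and then credit the ideas behind the proofs.

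**Admission control.** Naor (1969) introduced the observable queue with a known service value; Hassin and Haviv (2003) survey its developments. Legros (2021) studies rejection thresholds under state-dependent arrival rates. Che and Tercieux (2023) optimize entry, discipline and information jointly, again with a known value. We keep the queue, the classes and the cost criterion of Legros (2021), but derive the arrival rate from an equilibrium.

**Herding in queues.** The closest model is that of Debo et al. (2012), in which uninformed customers infer a high or low quality from the queue length. We use their notion of steady-state inference. Veeraraghavan and Debo (2009, 2011) study the choice between two queues, and Debo and Veeraraghavan (2014) add an unknown service rate. Jin et al. (working paper) consider large service systems, and Cripps and Thomas (2019) consider learning about a server while waiting. These works mainly describe equilibrium strategies under a binary uncertainty. We know of no earlier result on the revelation of a general quality by a stationary queue, or on how this revelation depends on the capacity.

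**Information aggregation.** With bounded signals, sequential observation of actions leads to incomplete learning (Banerjee, 1992; Bikhchandani et al., 1992). The distinction between bounded and unbounded signals is due to Smith and Sørensen (2000). Eyster et al. (2014) add congestion costs to the sequential model. Avery and Zemsky (1998) show that prices prevent cascades when a market maker sets them at the expected value. In our model, no one sets the waiting cost.

**Methodological approach.** The idea that vanishing rents force information into prices comes from common value auctions (Wilson, 1977; Pesendorfer and Swinkels, 1997; Kremer, 2002). The lowest quality that attracts a queue in Section 5 resembles the screening level of Milgrom and Weber (1982). Ashlagi et al. (2020) use a drift argument to show that waiting times act as prices when agents know their own values. We combine a drift identity of this kind with Bayes' rule.

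## 3 Model description

**The queueing model.** There are $s$ servers, service times are exponential with rate 1, and customers are served in order of arrival without abandonment. With $x$ customers present, the departure rate is $\mu(x)=\min(x,s)$ and a newcomer expects to wait $w(x)=(x-s+1)^+/s$. The manager selects a capacity $n\in\{1,2,\dots,\infty\}$ and rejects those who ask to join in state $n$.

Customers of class $i=1,\dots,m$ arrive according to a Poisson process with rate $\lambda_i$ and pay $C_i$ per unit of wait, with $0<C_1<\dots<C_m$. Let $\Lambda=\sum_i\lambda_i$. We assume throughout that some class $j$ satisfies
$$\sum_{i<j}\lambda_i<s<\sum_{i\le j}\lambda_i. \tag{1}$$
This holds whenever $\Lambda>s$, unless a partial sum equals $s$ exactly. We call $j$ the *marginal class* and write
$$C=C_j,\quad \varepsilon=\frac Cs,\quad c(x)=Cw(x),\quad \delta=\min\Big\{1-\frac1s\sum_{i<j}\lambda_i,\ \frac1s\sum_{i\le j}\lambda_i-1\Big\}.$$
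The parameter $\varepsilon$ is small when there are many servers or when customers are patient.

**Crowd-attraction as an inference.** The quality $\Theta$ is drawn once from a prior $\nu$ on $[a,b]$, with $b>0$. Neither the customers nor the manager observe it. An arriving customer sees the state $x$ and a private signal $Z$. Given $\Theta$, the signals are independent and identically distributed, and independent of classes, arrival times and service times. An admitted class-$i$ customer receives $\Theta-C_iw(x)$. A customer who is not admitted receives zero.

A strategy gives the probability $\phi_i(x,z)$ of asking to join, with $\phi_i(x,z)=0$ when $C_iw(x)>b$. Under quality $\theta$, it produces the state-dependent arrival rate $\lambda_\theta(x)=\sum_i\lambda_iE_\theta[\phi_i(x,Z)]$. The queue is then a finite birth and death process, whose stationary law $q_\theta$ satisfies
$$\mu(x+1)\,q_\theta(x+1)=\lambda_\theta(x)\,q_\theta(x),\qquad 0\le x<n. \tag{2}$$

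Let $X$ have law $q_\theta$ given $\Theta=\theta$, independently of $Z$. A state is *reachable* if $P(X=x)>0$. We denote by $p_x$ the law of $\Theta$ given $X=x$, and set
$$B_x=E[\Theta\mid X=x],\qquad B(x,z)=E[\Theta\mid X=x,Z=z].$$
A strategy is an *equilibrium* if, in every reachable state and for almost every signal, class $i$ asks to join when $B(x,z)>C_iw(x)$ and balks when $B(x,z)<C_iw(x)$.

**Assumption 1.** *There are $\gamma>0$ and a function $\psi$ with values in $[0,1]$ such that $E_{\theta'}\psi(Z)-E_\theta\psi(Z)\ge\gamma(\theta'-\theta)$ for all $\theta<\theta'$ in the support of $\nu$.*

For example, if a fraction $\eta$ of the customers knows $\Theta$ and the others know nothing, we may take $\gamma=\eta/(b-a)$. Section 4 needs only Assumption 1. Section 5 also uses the following regularity conditions.

**Assumption 2.** *The prior has a continuous positive density on $[a,b]$. The signal takes values in an interval $\mathcal Z$ and has a jointly continuous positive density $f(z|\theta)$. For $\theta<\theta'$, the ratio $f(z|\theta')/f(z|\theta)$ is strictly increasing in $z$. One of the following holds:*

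- *Bounded signals: $\mathcal Z=[\underline z,\overline z]$, and $E[\Theta\mid Z=\overline z]>0$.*
- *Unbounded signals: $\mathcal Z=\mathbb R$, and each of these ratios ranges over $(0,\infty)$.*

If $E[\Theta\mid Z=\overline z]\le0$, even the best signal does not justify a first visit, which is why we exclude this case.

**Proposition 1.** *Under Assumption 2, an equilibrium exists for every capacity.*

We do not claim uniqueness. All our results hold for every equilibrium.

**Optimization problem.** As in Legros (2021), the manager pays $c_N$ per customer present per time unit and $c_R$ per rejection. The long-run cost is $c_NE[X]+c_RE(R)$, where $E(R)=E[\lambda_\Theta(X);X=n]$ is the rejection rate. We also consider the welfare $U$, the expected total payoff of the customers per time unit.

## 4 Information carried by the queue length

### 4.1 The waiting cost reveals the quality

Let $D=B(X,Z)-c(X)$ be the expected gain of a marginal customer from joining. The following bounds are not asymptotic.

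**Theorem 1.** *Suppose that (1) and Assumption 1 hold. If $n=\infty$, let $e=\varepsilon$ and $\mathcal M=\{x\ge1\}$. If $n<\infty$, choose an integer $0\le k<n$, and let $e=2\varepsilon+b(1+\delta)^{-k}$ and $\mathcal M=\{1\le x<n-k\}$. In every equilibrium,*
$$E[D^+;X=0]+\delta\,E\big[|D|;X\in\mathcal M\big]\le e, \tag{3}$$
$$E\big[(\Theta-c(X))^2;X\in\mathcal M\big]\le\Big(\frac1\gamma+\frac{bC}{C_1}+\varepsilon\Big)\frac e\delta. \tag{4}$$

The argument has two steps. The queue tends to grow when the marginal class expects a gain and to shrink when it expects a loss. In steady state, this class must therefore be almost indifferent, which is (3). But a customer cannot be almost indifferent for *all* values of an informative signal unless the queue has already removed most of the uncertainty. This gives (4).

By Jensen's inequality, (3) implies $E[|B_X-c(X)|;X\ge1]\le\varepsilon/\delta$ when $n=\infty$. Hence crowd-attraction and wait-aversion cannot be specified separately. For the marginal class, they cancel over the nonempty states that the system actually visits.

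Overload matters. Suppose that there is one class, $a>0$, $n=\infty$, and $\Lambda/s<1$ is fixed. Everybody joins while $c(x)<a$, and these states have probability tending to one as $\varepsilon\to0$. The queue then reveals nothing in the limit.

### 4.2 Competing facilities and changing qualities

The conclusion does not depend on the birth and death structure, or on the quality being fixed forever. Consider $K$ facilities, each with $s$ servers and no capacity limit. There is one class of customers, with wait sensitivity $C$ and rate $\Lambda>Ks$.

The quality vector in $[a,b]^K$ is either constant in time, or an exogenous stationary Markov chain with finitely many states. Let $\alpha$ bound the absolute drift of each coordinate, with $\alpha=0$ in the constant case. A customer sees the vector $X$ of queue lengths and a signal on the current qualities. The customer joins a facility maximizing $D_j=E[\Theta_j\mid X,Z]-c(X_j)$ if the maximum is positive, and balks if it is negative.

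**Proposition 2.** *Suppose that for each $j$, some $[0,1]$-valued function $\psi_j(Z)$ has a conditional mean that depends only on $\Theta_j$ and increases in it with slope at least $\gamma$. Any stationary equilibrium satisfies*
$$\frac1{Ks}\sum_{j=1}^KE\big[\mu(X_j)(\Theta_j-c(X_j))^2\big]\le\Big(\frac1\gamma+|a|+b+\varepsilon\Big)\frac{\Lambda}{\Lambda-Ks}\Big(\varepsilon+\alpha\Big(1+\frac bC\Big)\Big).$$

Thus the waiting costs track the qualities of the busy facilities when the qualities change slowly. We do not address the existence of equilibria in this extension.

## 5 Analysis of the capacity

In this section, Assumptions 1 and 2 hold and there is one class, with $\Lambda=\rho s$ for a fixed $\rho>1$. Section 5.1 derives the limit of the equilibria. Section 5.2 applies it to the manager's problem.

### 5.1 Limit of the equilibria

Since $B(x,z)$ is continuous and strictly increasing in $z$, customers ask to join when their signal exceeds a cutoff $z_x$. Hence $\lambda_\theta(x)=\Lambda\overline F(z_x|\theta)$, where $\overline F(z|\theta)=P_\theta(Z>z)$ is nondecreasing in $\theta$. By (2), $p_{x+1}$ is proportional to $\overline F(z_x|\cdot)\,p_x$. For reachable $x<x'$ and for $\theta<\theta'$, it follows that
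$$q_\theta(x')q_{\theta'}(x)\le q_\theta(x)q_{\theta'}(x'),\qquad B(x,z)\le B(x',z),\qquad B_{x+1}\ge c(x). \tag{5}$$
The last inequality holds because $B_{x+1}$ is the expected quality of a customer who joins in state $x$.

Theorem 1 says little about the states near the capacity, so we need two lemmas. The first shows that, outside the first few states, even a poor signal cannot make joining very unattractive. The second shows that beliefs cannot then jump far ahead of the waiting cost.

**Lemma 1.** *Let $z_0$ be interior to $\mathcal Z$ and let $h>0$. There is an integer $L$, depending only on $z_0$, $h$ and $f$, such that if $(L+1)\varepsilon\le h$, then $B(x,z_0)\ge c(x)-4h$ for all reachable $x>L$.*

**Lemma 2.** *Let the signals be bounded, and put $G_x=B(x,\underline z)-c(x)$. For each $h>0$, there are $L$ and $\varepsilon_0>0$, depending only on $h$ and $f$, such that if $\varepsilon\le\varepsilon_0$, then $G_x\le\max(G_y,h)$ for all reachable $x\ge y>L$.*

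We now define the quantities that describe the limit. With unbounded signals, let $\theta^*=\max(a,0)$ and $H(t)=t$. With bounded signals, let
$$H(t)=E[\Theta\mid\Theta>t,\ Z=\underline z].$$
In this case, let $\theta^*=a$ if $a\ge0$. If $a<0$, let $\theta^*$ be the unique solution in $(0,b)$ of
$$E[\Theta\mid\Theta<\theta^*,\ Z=\overline z]=0. \tag{6}$$

In both cases $H$ is continuous, strictly increasing, and tends to $b$ at $b$. The *critical level* is $\kappa^*=H(\theta^*)$, and we set
$$r(\kappa)=\begin{cases}\theta^*,&0\le\kappa\le\kappa^*,\\ H^{-1}(\kappa),&\kappa^*<\kappa<b,\\ b,&\kappa\ge b.\end{cases}$$

We consider a sequence of systems with the same $\nu$, $f$ and $\rho$, such that
$$\varepsilon\to0,\qquad n\to\infty,\qquad c(n)\to\kappa\in[0,\infty]. \tag{7}$$
The value $n=\infty$ is allowed, with $c(\infty)=\infty$. Choose integers $k\to\infty$ with $k\varepsilon\to0$ and $n-k\to\infty$, and call the system *full* when $X\ge n-k$. The integer $k$ may grow arbitrarily slowly.

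**Theorem 2.** *Take any equilibria along a sequence satisfying (7).*

*(a) If $\kappa\le\kappa^*$, the probability that the system is empty or full tends to one.*

*(b) Suppose that $\kappa>\kappa^*$, or that $a\ge0$, or that the signals are unbounded. Then, given $\Theta=\theta\in(a,b)$:*

- *if $\theta<\theta^*$, the system is empty with probability tending to one;*
- *if $\theta^*<\theta<r(\kappa)$, then $c(X)\to\theta$ in probability;*
- *if $\theta>r(\kappa)$, the system is full with probability tending to one.*

With unbounded signals, the waiting cost converges to $\min(\Theta^+,\kappa)$, as it would if the quality were public. With bounded signals, both ends of the range are distorted.

At the lower end, if $a<0$, every quality in $(0,\theta^*)$ stays empty although it is worth a visit. These services are pooled with the bad ones, until even the best signal leaves a customer indifferent about entering. Equation (6) thus measures the *empty restaurant syndrome*.

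At the upper end, $r(\kappa)<\kappa$ for $\kappa^*<\kappa<b$. A service with quality $\theta\in(r(\kappa),\kappa)$ has waiting cost $\theta$ without a limit, and the larger cost $\kappa$ with it. The limit pools this service with better ones, and its queue grows to the capacity.

Theorem 2 also allows us to show that the order in (4) is exact.

**Proposition 3.** *Let $n=\infty$. Suppose that $\log f(z|\theta)$ is $L_0$-Lipschitz in $\theta$ for every $z$, and let $\nu_0$ be the minimum of the prior density. Along any equilibria with $\varepsilon\to0$,*
$$\liminf\ \varepsilon^{-1}E\big[(\Theta-c(X))^2;X\ge1\big]\ge\nu_0(b-\theta^*)/L_0.$$

### 5.2 Choice of the capacity

We now let $s\to\infty$ with $C$ fixed, and consider capacities $n\ge s$. A finite $\kappa$ corresponds to $n=s(1+\kappa/C)+o(s)$. Let $W_\kappa(\theta)$ equal $0$, $\theta$ and $\kappa$ on the three intervals of Theorem 2(b), respectively, and define
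$$g(\kappa)=c_N\Big(P(\Theta>\theta^*)+\frac{E[W_\kappa(\Theta)]}C\Big)+c_R(\rho-1)\,P(\Theta>r(\kappa)).$$

**Theorem 3.** *In this regime, under the conditions of Theorem 2(b),*
$$\frac{c_NE[X]+c_RE(R)}s\to g(\kappa),\qquad \frac Us\to E\big[\Theta-\kappa;\ \Theta>r(\kappa)\big].$$
*Suppose further that $a\ge0$ or that the signals are unbounded, and select any equilibrium for each $s$ and $n$. Then the minimal cost over $n\ge s$, divided by $s$, tends to $\min_\kappa g(\kappa)$. For optimal capacities $n^*$, every limit point of $c(n^*)$ in $[0,\infty]$ minimizes $g$.*

For instance, suppose that the signals are unbounded and that the prior has a nondecreasing hazard rate $h_\nu$. For $0<\kappa<b$ with $\kappa\ne a$,
$$g'(\kappa)=P(\Theta>\kappa)\big[c_N/C-c_R(\rho-1)h_\nu(\kappa)\big].$$
This derivative can only change sign from positive to negative, so one of the two extremes is asymptotically optimal. Having no waiting room is optimal if
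$$c_R(\rho-1)\,C\le c_N\,E[\Theta\mid\Theta>0],$$
and having no limit is optimal otherwise.

For a uniform prior with $a\le0$ and $b/2<c_R(\rho-1)C/c_N<b$, the point $\kappa=0$ is a local minimum of $g$ but not a global one. Stopping at the first local minimum, as Legros (2021) proposes for a given increasing arrival rate, therefore does not carry over to the limiting cost with rational customers.

For the welfare criterion, the benchmark is $sE[\Theta^+]$, which bounds $U$ even when the quality is public. Write $\overline f(\theta)=f(\overline z|\theta)$ and $\underline f(\theta)=f(\underline z|\theta)$.

**Proposition 4.** *With unbounded signals, the capacity $n=s$ gives $U/s\to E[\Theta^+]$ as $s\to\infty$. With bounded signals and $a<0$, let the manager admit a request in state $x$ with any probability depending on $x$. For all $s$ and $C$, and in every equilibrium,*
$$\frac Us\le E[\Theta^+]-\frac{\min\overline f}{\max\overline f}\,E[\Theta^-].$$

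**Numerical illustration.** Let $f(z|\theta)=(1+\eta z\theta)/2$ for $z\in[-1,1]$, where $\eta\in(0,1)$ measures the strength of the signal. For a uniform prior on $[-1,1]$, Equation (6) becomes $2\eta t^2+(3-2\eta)(t-1)=0$ with $t=\theta^*$. In Table 1, $\theta^*$ is also the share of good services that stay empty above the critical capacity.

Table 1: Limit thresholds for a uniform prior on $[-1,1]$

| $\eta$ | $\theta^*$ | $\kappa^*$ |
|---|---|---|
| 0.25 | 0.854 | 0.926 |
| 0.50 | 0.732 | 0.861 |
| 0.75 | 0.618 | 0.786 |

Now take a uniform prior on $[0,1]$, $\eta=1/2$ and $\kappa=11/15$, so that $r(\kappa)=1/2$. A manager who measured the rates $\lambda_\theta(x)$ without a limit, and held them fixed, would predict the waiting cost $\min(\theta,\kappa)$. The predicted share of qualities at the limit is $4/15$, and the predicted fall in the mean waiting cost is $0.036$. In equilibrium, the share is $1/2$ and the fall is only $0.008$.

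## 6 Conclusion

In an overloaded Markovian queue with informative private signals, the waiting cost acts as a price that reveals the quality when the system is neither empty nor close to its capacity. For one class with regular signals, we identified the qualities that are revealed and the critical capacity below which the queue is only empty or full. This gives the asymptotically optimal waiting room when the signals are unbounded or the quality is nonnegative.

One case remains open. With bounded signals, $a<0$ and $\kappa\le\kappa^*$, we have not determined how the probability is divided between the empty and the full system. We therefore do not know the optimal capacity in that model. Our results also concern the steady state, and we give no bound on the time needed to reach it. Other natural questions are the extension of Theorem 2 to several classes, general service times, and a manager who knows the quality and may signal it through the capacity.

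## References

Ashlagi, I., Leshno, J., Qian, P., and Saberi, A. (2020). Queue lengths as constantly adapting prices: Allocative efficiency under random dynamics. *Proceedings of the 21st ACM Conference on Economics and Computation*.

Avery, C. and Zemsky, P. (1998). Multidimensional uncertainty and herd behavior in financial markets. *American Economic Review*, 88(4):724–748.

Banerjee, A. (1992). A simple model of herd behavior. *Quarterly Journal of Economics*, 107(3):797–817.

Bikhchandani, S., Hirshleifer, D., and Welch, I. (1992). A theory of fads, fashion, custom, and cultural change as informational cascades. *Journal of Political Economy*, 100(5):992–1026.

Che, Y.-K. and Tercieux, O. (2023). Optimal queue design. *arXiv:2307.07746*.

Cripps, M. and Thomas, C. (2019). Strategic experimentation in queues. *Theoretical Economics*, 14:647–708.

Debo, L., Parlour, C., and Rajan, U. (2012). Signaling quality via queues. *Management Science*, 58(5):876–891.

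Debo, L. and Veeraraghavan, S. (2014). Equilibrium in queues under unknown service times and service value. *Operations Research*, 62(1):38–57.

Eyster, E., Galeotti, A., Kartik, N., and Rabin, M. (2014). Congested observational learning. *Games and Economic Behavior*, 87:519–538.

Hassin, R. and Haviv, M. (2003). *To Queue or Not to Queue*. Kluwer.

Jin, C., Debo, L., and Iravani, S. Observational learning in large-scale congested service systems. Working paper.

Kremer, I. (2002). Information aggregation in common value auctions. *Econometrica*, 70(4):1675–1682.

Legros, B. (2021). Dimensioning a queue with state-dependent arrival rates. *Computers & Operations Research*, 128:105179.

Milgrom, P. and Weber, R. (1982). A theory of auctions and competitive bidding. *Econometrica*, 50(5):1089–1122.

Naor, P. (1969). The regulation of queue size by levying tolls. *Econometrica*, 37(1):15–24.

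Pesendorfer, W. and Swinkels, J. (1997). The loser's curse and information aggregation in common value auctions. *Econometrica*, 65(6):1247–1281.

Smith, L. and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica*, 68(2):371–398.

Veeraraghavan, S. and Debo, L. (2009). Joining longer queues: Information externalities in queue choice. *Manufacturing & Service Operations Management*, 11(4):543–562.

Veeraraghavan, S. and Debo, L. (2011). Herding in queues with waiting costs: Rationality and regret. *Manufacturing & Service Operations Management*, 13(3):329–346.

Wilson, R. (1977). A bidding model of perfect competition. *Review of Economic Studies*, 44(3):511–518.

## A Proof of Proposition 1

*Proof.* Let $N$ be the smaller of $n$ and the first state with $C_1w(x)\ge b$. Let $\mathcal K$ be the set of continuous functions $u$ on $[a,b]$ with $1\le u\le\sum_{x=0}^N\Lambda^x$. We regard $1/u(\theta)$ as a guess for $q_\theta(0)$.

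Given $u\in\mathcal K$, set $\Phi_0=1$ and proceed for $x=0,\dots,N-1$. If $\Phi_x\equiv0$, set $\Phi_{x+1}=0$. If $\Phi_x>0$, let customers in state $x$ respond optimally to their signal and to the belief proportional to $\Phi_x\nu/u$. Their posterior mean is strictly increasing in $z$, so the response is unique up to a null set. The resulting rate $\lambda_\theta(x)$ is positive for all $\theta$ or zero for all $\theta$. Set $\Phi_{x+1}(\theta)=\Phi_x(\theta)\lambda_\theta(x)/\mu(x+1)$. Finally, let $Tu=\sum_{x=0}^N\Phi_x$.

By Scheffé's lemma, $\theta\mapsto f(\cdot|\theta)$ is continuous in $L^1$. All possible rates $\lambda_\theta(x)$ are therefore equicontinuous in $\theta$. Hence $T$ maps $\mathcal K$ into a compact subset of $\mathcal K$.

We show by induction that $\Phi_x$ is continuous in $u$. If $\Phi_x>0$ at the limit point, the beliefs converge and the decisions converge for almost every signal. The rates then converge pointwise, and uniformly by equicontinuity. If $\Phi_x\equiv0$ at the limit point, we use $\Phi_{x+1}\le\Lambda\Phi_x$.

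Schauder's theorem gives $u=Tu$. Then $q_\theta(x)=\Phi_x(\theta)/u(\theta)$ solves (2) and sums to one, so the beliefs are correct. Optimal responses in state $N$, where nobody is admitted, complete the equilibrium. □

## B Proof of Theorem 1

*Proof.* Put
$$Y=\frac{\sum_i\lambda_i\phi_i(X,Z)}{\mu(X+1)},\qquad P_x=P(X=x),\qquad u_x=E[D;X=x].$$
Multiply (2) by $\theta-c(x)$ and integrate over $\theta$. Conditioning on $(X,Z)$ on the right-hand side gives
$$u_{x+1}+\big(c(x+1)-c(x)\big)P_{x+1}=E[DY;X=x],\qquad x<n. \tag{8}$$

If $D>0$, all classes $i\le j$ ask to join, so $Y\ge1+\delta$. If $D<0$ and $w(X)=0$, everybody balks and $Y=0$. If $D<0$ and $w(X)>0$, all classes $i\ge j$ balk and $\mu(X+1)=s$, so $Y\le1-\delta$. Consequently,
$$D(Y-1)\ge\delta|D|,\qquad\text{and}\qquad DY\ge D^+\ \text{ on }\{X=0\}. \tag{9}$$

**The expected gain.** Sum (8) over $x=0,\dots,N-1$, where $1\le N\le n$. Using (9) and $c(x+1)-c(x)\le\varepsilon$, we obtain
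$$E[D^+;X=0]+\delta E\big[|D|;1\le X<N\big]\le u_N+\varepsilon. \tag{10}$$
If $n=\infty$, take $N$ beyond the reachable states. Then $u_N=0$ and (3) follows.

If $n<\infty$, (8) and (9) give $(1+\delta)u_x\le u_{x+1}+\varepsilon P_{x+1}$ for $1\le x<n$. Iterating from $u_n\le b$ yields $u_{n-k}\le b(1+\delta)^{-k}+\varepsilon$. Inequality (10) with $N=n-k$ then proves (3).

**The mean square error.** Fix a reachable state $x\ge1$ and condition on $X=x$ throughout. Since $Z$ and $X$ are independent given $\Theta$, Assumption 1 gives
$$\gamma\operatorname{Var}(\Theta)\le\operatorname{Cov}(\Theta,\psi(Z))=E\big[D\,(\psi(Z)-E\psi(Z))\big]\le E|D|. \tag{11}$$

Those who join in state $x-1$ have a nonnegative posterior mean, so $0\le B_x\le b$ by (2). Since someone joins there, $C_1w(x-1)\le b$, and thus $0\le c(x)\le bC/C_1+\varepsilon$. We also have $|B_x-c(x)|\le E|D|$. Therefore
$$E(\Theta-c(x))^2=\operatorname{Var}(\Theta)+(B_x-c(x))^2\le\Big(\frac1\gamma+\frac{bC}{C_1}+\varepsilon\Big)E|D|.$$
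Averaging over $x\in\mathcal M$ and applying (3) proves (4). □

## C Proof of Proposition 2

*Proof.* Nobody joins at a waiting cost above $b$. Hence $X_j\le s(1+b/C)$ and $c(X_j)\le b+\varepsilon$. Let $D^*=\max(0,D_1,\dots,D_K)$, and consider
$$V(\theta,x)=\sum_{j=1}^K\sum_{y=0}^{x_j-1}(\theta_j-c(y)).$$

In steady state, $V$ has zero mean drift. Arrivals contribute $\Lambda E[D^*]$. Departures contribute $-\sum_jE[\mu(X_j)(D_j+\varepsilon\mathbf 1_{\{X_j\ge s\}})]$. Changes of quality contribute at most $\alpha Ks(1+b/C)$ in absolute value.

Put $A^\pm=\sum_jE[\mu(X_j)D_j^\pm]$ and $e=\varepsilon+\alpha(1+b/C)$. Since $A^+\le KsE[D^*]$, we get
$$\Big(\frac\Lambda{Ks}-1\Big)A^++A^-\le Kse,\qquad\text{and so}\qquad A^++A^-\le\frac{\Lambda}{\Lambda-Ks}\,Kse.$$

Inequality (11) applies to $\Theta_j$ and $D_j$, conditionally on the vector $X$. Moreover, $|E[\Theta_j\mid X]-c(X_j)|\le|a|+b+\varepsilon$. As in Appendix B,
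$$E\big[(\Theta_j-c(X_j))^2\mid X\big]\le(1/\gamma+|a|+b+\varepsilon)\,E\big[|D_j|\mid X\big].$$
Multiply by $\mu(X_j)$, take expectations, and sum over $j$. □

## D Proof of Lemma 1

*Proof.* Suppose that $x>L$ is reachable and $B(x,z_0)<c(x)-4h$. Put $t=c(x)-3h$. By (5),
$$B_{x-L}\ge c(x-L-1)\ge t+2h. \tag{12}$$
In particular, $a<t\le b-2h$. We show that (12) fails for large $L$.

The posterior given $(x,z_0)$ has mean below $t-h$, so it gives $[a,t]$ a probability of at least $h/(b-a)$. Hence
$$p_x([a,t])\ge p_*:=\frac h{b-a}\cdot\frac{\min_\theta f(z_0|\theta)}{\max_\theta f(z_0|\theta)}.$$

For $x-L\le y<x$, (5) gives $B(y,z_0)\le B(x,z_0)<c(y)$, so $z_y>z_0$. The ratio $\overline F(z|t+h)/\overline F(z|t)$ is the average of a strictly increasing likelihood ratio over the signals above $z$. It is therefore increasing in $z$, and larger than one at $z_0$. By continuity and compactness,
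$$\frac{\overline F(z_y|t+h)}{\overline F(z_y|t)}\ge\Gamma:=\min_{a\le u\le b-h}\frac{\overline F(z_0|u+h)}{\overline F(z_0|u)}>1.$$

The law $p_x$ is obtained by multiplying $p_{x-L}$ by these $L$ nondecreasing functions $\overline F(z_y|\cdot)$. This multiplies the odds of $[t+h,b]$ against $[a,t]$ by at least $\Gamma^L$. Thus $p_{x-L}([t+h,b])\le\Gamma^{-L}/p_*$, and
$$B_{x-L}\le t+h+(b-a)\Gamma^{-L}/p_*.$$
This contradicts (12) once $(b-a)\Gamma^{-L}<hp_*$. □

## E Proof of Lemma 2

*Proof.* For a law $p$ on $[a,b]$, let $B(p,z)$ be the mean of the law proportional to $f(z|\cdot)p$. This function is jointly continuous for the weak topology, and hence uniformly continuous. It is strictly increasing in $z$ unless $p$ is a point mass.

We claim that there is $h'>0$ with the following property. If $z\in(\underline z,\overline z)$ and $B(p,z)-B(p,\underline z)\le h'$, then the law $p'$ proportional to $\overline F(z|\cdot)p$ satisfies $B(p',\underline z)\le B(p,\underline z)+h$.

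Otherwise, take counterexamples $(p_i,z_i)\to(p,z)$ with $h'\to0$. Then $B(p,z)=B(p,\underline z)$, so $p$ is a point mass or $z=\underline z$. The functions $\overline F(z_i|\cdot)/(\overline z-z_i)$ converge uniformly to a positive continuous function, which is constant if $z=\underline z$. In both cases $p_i'\to p$, a contradiction.

Apply Lemma 1 with $z_0$ close to $\underline z$. By uniform continuity, there are $L$ and $\varepsilon_0$ such that $G_x\ge-h'$ for all reachable $x>L$ when $\varepsilon\le\varepsilon_0$.

Let $x>L$, with $x+1$ reachable. If $G_x\ge0$, everybody joins, so $p_{x+1}=p_x$ and $G_{x+1}\le G_x$. If $G_x<0$, the cutoff is interior and $B(x,z_x)-B(x,\underline z)=-G_x\le h'$. The claim then gives $G_{x+1}\le G_x+h\le h$. Induction completes the proof. □

## F Proof of Theorem 2

*Proof.* Let $\mathcal F=\{x\ge n-k\}$ be the set of full states, which is empty if $n=\infty$. By (5), $q_\theta(0)$ is nonincreasing in $\theta$ and $q_\theta(\mathcal F)$ is nondecreasing. Start from any subsequence. By Helly's theorem, we may extract a further one along which
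$$q_\theta(0)\to\beta(\theta),\qquad q_\theta(\mathcal F)\to\tau(\theta),\qquad q_\theta(\mathcal M)\to\zeta(\theta)=1-\beta(\theta)-\tau(\theta).$$
By (4), after one more extraction,
$$E_\theta\big[(\theta-c(X))^2;X\in\mathcal M\big]\to0\quad\text{for almost every }\theta. \tag{13}$$
In particular, $\zeta=0$ almost everywhere outside $[0,\kappa]$. Until the last paragraph, statements on $\beta$, $\tau$ and $\zeta$ hold almost everywhere.

**Conditions at the two ends.** By (3),
$$\int_{\mathcal Z}\Big(\int\theta f(z|\theta)q_\theta(0)\,d\nu\Big)^+dz\to0.$$
Fatou's lemma and continuity in $z$ give
$$\int\theta f(z|\theta)\beta\,d\nu\le0\quad\text{for all }z. \tag{14}$$
If $a\ge0$, this forces $\beta=0$.

Reachable states satisfy $c(x)\le b+\varepsilon$, so $\tau=0$ if $\kappa>b$. For finite $\kappa$, we have $c(x)\to\kappa$ uniformly on $\mathcal F$. Lemma 1 gives $E[(\Theta-c(x)+4h)f(z_0|\Theta);X=x]\ge0$ for $x\in\mathcal F$, eventually. Sum over $\mathcal F$, pass to the limit, and let $h\to0$. By continuity in $z$,
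$$\int(\theta-\kappa)f(z|\theta)\tau\,d\nu\ge0\quad\text{for all }z. \tag{15}$$
Thus $\tau=0$ for $\kappa=b$ as well.

**Unbounded signals.** If $a<0$, divide (14) by $f(z|0)$ and let $z\to\infty$. The ratio $f(z|\theta)/f(z|0)$ decreases for $\theta<0$, and increases to infinity for $\theta>0$. By monotone convergence, $\beta=0$ on $\{\theta>0\}$.

Similarly, if $a<\kappa<b$, dividing (15) by $f(z|\kappa)$ and letting $z\to-\infty$ shows that $\tau=0$ on $\{\theta<\kappa\}$. For other values of $\kappa$, this is vacuous or already proved. Since $\zeta=0$ outside $[0,\kappa]$, we obtain $\beta=1$ for $\theta<0$, $\zeta=1$ for $0<\theta<\kappa$, and $\tau=1$ for $\theta>\kappa$. This is the announced limit.

**Bounded signals.** In each system, $B(0,\overline z)\ge0$. Indeed, either somebody joins the empty system, or $X=0$ almost surely and Assumption 2 applies. Together with (14), this gives
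$$\int\theta\overline f\beta\,d\nu=0. \tag{16}$$
We distinguish two cases.

*Case 1: $\zeta>0$ on a set of positive measure.* Let $l<r$ be the essential infimum and supremum of this set, so that $0\le l<r\le\kappa$. Take $\theta\ne\theta'$, both satisfying (13), with $\zeta(\theta)>0$. Let
$$\mathcal U=\{x\in\mathcal M:|c(x)-\theta|<|\theta'-\theta|/2\}.$$
Then $q_\theta(\mathcal U)\to\zeta(\theta)>0$ and $q_{\theta'}(\mathcal U)\to0$.

If $\theta'>\theta$, (5) gives $q_{\theta'}(0)q_\theta(\mathcal U)\le q_\theta(0)q_{\theta'}(\mathcal U)$, so $\beta(\theta')=0$. If $\theta'<\theta$, it gives $q_{\theta'}(\mathcal F)q_\theta(\mathcal U)\le q_\theta(\mathcal F)q_{\theta'}(\mathcal U)$, so $\tau(\theta')=0$. Hence $\beta=0$ above $l$ and $\tau=0$ below $r$. It follows that
$$\beta=\mathbf 1_{[a,l)},\qquad\zeta=\mathbf 1_{(l,r)},\qquad\tau=\mathbf 1_{(r,b]}.$$
By (16) and $l\ge0$, we have $l=\theta^*$.

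If $\kappa\ge b$, then $\tau=0$, so $r=b=r(\kappa)$, and $\kappa>\kappa^*$. Suppose that $\kappa<b$. The event $\{X\in\mathcal M,\ c(X)\ge(l+r)/2\}$ has probability bounded away from zero. By (4), it contains states $y$ with $E[(\Theta-c(y))^2\mid X=y]\to0$. These states satisfy $y\to\infty$ because $\varepsilon\to0$. They also satisfy $G_y\to0$, because $\underline f$ is bounded above and away from zero.

Lemma 2 now gives $G_x\le o(1)$ uniformly over the reachable states of $\mathcal F$. Therefore $\int(\theta-\kappa)\underline f\tau\,d\nu\le0$. With (15), this means that $H(r)=\kappa$. Since $r>\theta^*$, we conclude again that $\kappa>\kappa^*$ and $r=r(\kappa)$.

*Case 2: $\zeta=0$.* We show that $\kappa\le\kappa^*$. Note that $\kappa$ is finite, since otherwise $\beta=1$, which contradicts (16). If $a\ge0$, then $\tau=1$, and (15) at $\underline z$ gives $\kappa\le H(a)=\kappa^*$.

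Let $a<0$ and suppose that $\kappa>\kappa^*$, so that $\kappa>\theta^*>0$. Choose $\xi>0$ such that
$$\varphi(\theta)=(\kappa-\theta)\underline f(\theta)-\xi\,\theta\overline f(\theta)$$
vanishes at $\theta^*$. This function is positive for $\theta\le0$ and negative for $\theta\ge\kappa$. On $(0,\kappa)$, the ratio $(\kappa-\theta)\underline f/(\theta\overline f)$ is decreasing. Thus $\varphi\ge0$ below $\theta^*$ and $\varphi\le0$ above it.

The function $d=\tau-\mathbf 1_{(\theta^*,b]}=\mathbf 1_{[a,\theta^*]}-\beta$ has the same signs, so $\int\varphi d\,d\nu\ge0$. By (6) and (16), $\int\theta\overline fd\,d\nu=0$. Hence $\int(\kappa-\theta)\underline fd\,d\nu\ge0$, that is,
$$\int(\theta-\kappa)\underline f\tau\,d\nu\le\int_{\theta^*}^b(\theta-\kappa)\underline f\,d\nu<0.$$
The last inequality is $\kappa>H(\theta^*)$. This contradicts (15).

**Conclusion.** With bounded signals, Case 1 occurs if $\kappa>\kappa^*$ and Case 2 occurs if $\kappa\le\kappa^*$. In the latter case with $a\ge0$, we found $\tau=1$. Every subsequence therefore has a further one along which (a) holds, and along which (b) holds for almost every $\theta$. Since $X$ is stochastically increasing in $\theta$, (b) extends to every $\theta$ in the stated open intervals. The limits do not depend on the subsequence, so the whole sequence converges. □

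## G Proof of Proposition 3

*Proof.* Fix $\theta^*<\theta_1<\theta_2<b$, and let $v(\theta)=E_\theta[c(X)\mid X\ge s]$. By Theorem 2, $v(\theta_i)\to\theta_i$. Also, $q_\theta(X\ge s)\ge q_{\theta_1}(X\ge s)\to1$ for $\theta\ge\theta_1$.

Each positive rate $\lambda_\theta(y)$ has an $L_0$-Lipschitz logarithm. By (2), $v$ is absolutely continuous, and for almost every $\theta$,
$$v'(\theta)=\operatorname{Cov}_\theta\big(c(X),S_\theta(X)\mid X\ge s\big),\qquad S_\theta(x)=\sum_{y=s}^{x-1}\partial_\theta\log\lambda_\theta(y).$$
For $x,x'\ge s$, we have $|S_\theta(x)-S_\theta(x')|\le(L_0/\varepsilon)|c(x)-c(x')|$. Writing the covariance with two independent copies of $X$ gives
$$v'(\theta)\le\frac{L_0}\varepsilon\operatorname{Var}_\theta(c(X)\mid X\ge s)\le\frac{L_0}\varepsilon\cdot\frac{E_\theta[(\theta-c(X))^2;X\ge1]}{q_\theta(X\ge s)}.$$
Integrating over $[\theta_1,\theta_2]$, we obtain
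$$\theta_2-\theta_1\le\frac{L_0}{\nu_0}\liminf\ \varepsilon^{-1}E\big[(\Theta-c(X))^2;X\ge1\big].$$
Let $\theta_1\to\theta^*$ and $\theta_2\to b$. □

## H Proof of Theorem 3

*Proof.* Here $k/s=k\varepsilon/C\to0$. By Theorem 2, $c(X)\to W_\kappa(\Theta)$ and $\mu(X)/s\to\mathbf 1_{\{\Theta>\theta^*\}}$ in probability. Moreover,
$$\frac Xs=\frac{\min(X,s-1)}s+\frac{c(X)}C,\qquad U=E\big[\mu(X)(\Theta-c(X-1));X\ge1\big],$$
where the second identity follows from (2). Bounded convergence gives the limits of $E[X]/s$ and $U/s$.

It remains to show that $E(R)/s=\rho P(D>0,X=n)$ tends to $(\rho-1)P(\Theta>r(\kappa))$. This is immediate if $\kappa\ge b$, so let $\kappa<b$.

**Balking is negligible in full states.** Fix interior signals $z_0<z_1$. Let $\mathcal F'$ be the set of reachable full states with $B(x,z_1)\le c(x)$. By Lemma 1, any weak limit $p$ of laws $p_x$ with $x\in\mathcal F'$ satisfies $B(p,z_0)=B(p,z_1)=\kappa$. It is therefore the point mass at $\kappa$. Since $\nu$ has no atom, $P(X\in\mathcal F')\to0$.

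In the other full states, a customer balks only if $Z<z_1$. Letting $z_1$ decrease to the lower end of $\mathcal Z$, we obtain $P(D\le0,X\in\mathcal F)\to0$.

**The probability of the last state.** Inequality (4) with $k-1$ in place of $k$ shows that $P_{n-k}\to0$, again because $\nu$ has no atom. For $n-k\le x<n$, (2) gives
$$P_{x+1}=\frac\Lambda{\mu(x+1)}P(D>0,X=x),$$
and the ratio tends to $\rho$ uniformly. Summing over these states yields
$$P(X\in\mathcal F)=\rho\big(P(X\in\mathcal F)-P_n\big)+o(1).$$
Hence $E(R)/s=\rho P_n+o(1)\to(\rho-1)P(\Theta>r(\kappa))$.

**The optimal capacity.** If $a\ge0$ or the signals are unbounded, the convergence holds for every $\kappa\in[0,\infty]$. The function $g$ is continuous on this compact set, and every $\kappa$ is the limit of $c(n)$ for some capacities $n\ge s$. Every sequence of capacities also has a subsequence along which $c(n)$ converges. The last two assertions follow. □

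## I Proof of Proposition 4

*Proof.* The first statement is Theorem 3 with $\kappa=0$.

For the second, let $\iota(\theta)=E_\theta[(s-X)^+]/s$ be the mean fraction of idle servers. The throughput under quality $\theta$ is $s(1-\iota(\theta))$. Ignoring the waiting costs, $U/s\le E[\Theta(1-\iota(\Theta))]$.

The admission probabilities do not depend on $\theta$, so $B_{x+1}\ge c(x)\ge0$ still holds whenever $x+1$ is reachable. Thus $B(x,\overline z)\ge0$ in every reachable state $x\ge1$. The same is true for $x=0$, because either someone joins there, or $X=0$ almost surely and Assumption 2 applies.

Summing $E[\Theta\overline f(\Theta);X=x]\ge0$ with weights $(s-x)^+/s$ gives $E[\Theta\overline f(\Theta)\iota(\Theta)]\ge0$. With $\chi=\min\overline f/\max\overline f\le1$, we deduce that $E[\Theta^+\iota(\Theta)]\ge\chi E[\Theta^-\iota(\Theta)]$. Therefore
$$E[\Theta^+]-\frac Us\ge E[\Theta^+\iota(\Theta)]+E[\Theta^-(1-\iota(\Theta))]\ge\chi\,E[\Theta^-].$$
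□
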